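# The Price of Unrelated Knowledge: Aggregating Predicate Environment Models with Overlapping Scopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under dynamic knowledge injection, an agent receives environment models that each predict their own small set of predicates. Existing guarantees for combining $N$ such models charge a regret of $\ln N$, even if each model shares predicates with only a few others. We determine when this charge is real for a learner that must output one joint distribution over all predicates. Under the Brier loss it is not: our algorithm LocalHedge has regret independent of both $N$ and the number of rounds $T$. Under the log loss it eventually is: the achievable regret bounds are exactly those satisfying Kraft's inequality on each connected component of the overlap graph. The geometry of that graph determines how fast the cost builds up. Until it reaches order $\ln N$, the minimax regret is $\frac D2\ln T+O(1)$ on $D$-dimensional grids. Its worst case is $\Theta(T^{1/3})$ over bounded-degree trees and planar graphs, and $\Theta(\sqrt T)$ over all bounded-degree graphs.

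## 1 Introduction

AIXI (Hutter 2005) plans inside a single environment model, the Bayesian mixture
$$\xi(or_{1:t}\mid a_{1:t})=\sum_{\rho}w_\rho\,\rho(or_{1:t}\mid a_{1:t}).$$
The log loss of $\xi$ exceeds that of $\rho$ by at most $\ln(1/w_\rho)$. Since the weights sum to at most one, some model in a class of size $N$ is charged at least $\ln N$.

Yang-Zhao, Ng and Hutter (2024) let a human operator extend the model class while the agent runs. Each injected model is built from its own list of predicates on histories, and predicts their next truth values and the reward. Their agent, DynamicHedgeAIXI, mixes the reward predictions, and its stated guarantee scales with the logarithm of the number of models ever injected. The transition predictions live on different state spaces, and the agent simulates them separately.

Suppose we want what AIXI has: one transition model over all predicates, which predicts each injected model's predicates nearly as well as that model does. *Must a model then pay for the injection of models about other predicates?* In epidemic control, for example, each model may describe one district of a contact network and share predicates only with neighbouring districts. One would hope that knowledge about distant districts is free.

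We answer this question in three parts.

1. **Under the Brier loss, unrelated knowledge is free.** If each model uses at most $d$ predicates and each predicate is used by at most $\Delta$ models, regret $4d^2\ln\Delta$ is achievable, even when models arrive and leave online (Theorem 1).
2. **Under the log loss, it is eventually charged in full.** Models linked by a chain of overlaps, however long, compete for prior weight exactly as if they predicted the same predicates (Theorem 2).
3. **The charge builds up at a rate set by the overlap graph** (Theorem 3).

| Overlap graph | Minimax log-loss regret |
|---|---|
| $D$-dimensional grid | $\min\{\ln N,\frac D2\ln T\}+O(1)$ |
| Bounded-degree tree or planar graph, worst case | $\Theta(\min\{\ln N,T^{1/3}\})$ |
| Bounded-degree graph, worst case | $\Theta(\min\{\ln N,\sqrt T\})$ |

### Related Work

The closest result is due to Chernov and Vovk (2009). They let each expert judge the learner by its own mixable proper loss and obtain regret of order $\ln N$. Their theorem is stated for binary outcomes, with the remark that it extends further, and they observe that the bound is not always optimal. Kosoy (2017) proves asymptotic guarantees for models that only partly specify a distribution. Appel and Kosoy (2025) bound the cumulative squared Hellinger error for $N$ such models by $\ln(2N/\delta)$ with probability $1-\delta$. Specialists (Freund et al. 1997) and growing pools (Mourtada and Maillard 2017) restrict when an expert predicts rather than what it predicts. Uniformly over the pool, the finite-time bounds in these works all grow with $\ln N$. To our knowledge, ours are the first bounds for overlapping marginals that do not, and the first matching lower bounds.

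Offline, the consistency of overlapping marginals goes back to Vorob'ev (1962), and the reconciliation of incoherent forecasts is studied by Predd et al. (2008).

We borrow several tools. The safety condition in LocalHedge follows approachability (Blackwell 1956) and generalised mixability (Reid et al. 2015). Sums of local entropies underlie the market maker of Dudík, Lahaie and Pennock (2012). Our gluing step uses correlated sampling (Broder 1997; Kleinberg and Tardos 2002; Holenstein 2007; Angel and Spinka 2019). The lower bounds refine the classical mutual-information bound on redundancy (Merhav and Feder 1998).

## 2 Background and Notation

### Predicate Environment Models

A predicate maps histories to $\{0,1\}$. The state of a predicate environment model is the vector of truth values of its predicates (Yang-Zhao, Wang and Ng 2022). The model factorises into a state transition and a reward distribution. We study the aggregation of the transition factors. Reward bits can be included by treating them as further predicates.

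Let $V$ be the finite set of predicates in use, and let $\mathcal X=\{0,1\}^V$. We regard every truth assignment as possible. For $A\subseteq V$, write $x_A$ for the restriction of $x\in\mathcal X$ and $p|_A$ for the marginal of $p$.

### Losses and Entropies

The log loss is $\ell(q,s)=-\ln q(s)$. The Brier loss is $\ell(q,s)=\sum_{s'}(q(s')-\mathbb 1[s'=s])^2$. Both satisfy
$$\mathbb E_{s\sim\mu}[\ell(p,s)-\ell(q,s)]=\mathrm{Div}(\mu,p)-\mathrm{Div}(\mu,q),\tag{1}$$
where $\mathrm{Div}(\mu,p)$ is $KL(\mu\|p)$ and $\|\mu-p\|_2^2$ respectively. We use Pinsker's inequality in the form $\|\mu-p\|_1^2\le 2KL(\mu\|p)$. Entropy and mutual information are written $\mathbb H$ and $\mathbb I$.

For a nonnegative vector $u$ with sum $|u|$, let $\mathrm{Ent}(u)=\sum_j u_j\ln(|u|/u_j)$. This function is nonnegative, continuous, concave and positively homogeneous. Gibbs' inequality gives
$$\mathrm{Ent}(u)\le\sum_j u_j\ln(1/\nu_j)\quad\text{for positive $\nu$ with }\textstyle\sum_j\nu_j\le1.\tag{2}$$
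For distributions $\sigma_j$ on $\mathcal X$ with $u$-weighted average $\bar\sigma$, expanding the definition gives
$$\mathrm{Ent}(u)-\sum_x\mathrm{Ent}\big((u_j\sigma_j(x))_j\big)=\sum_j u_j\,KL(\sigma_j\|\bar\sigma).\tag{3}$$

## 3 Specialists with Overlapping Scopes

Specialist $i$ has a nonempty *scope* $A_i\subseteq V$. As in Yang-Zhao, Ng and Hutter (2024), it is *contiguous*: it belongs to the active set $M_t$ for one interval of rounds. Round $t$ proceeds as follows.

1. Each $i\in M_t$ announces a full-support distribution $q_{t,i}$ on $\{0,1\}^{A_i}$.
2. The learner announces a distribution $p_t$ on $\mathcal X$.
3. The outcome $x_t\in\mathcal X$ is revealed.

Forecasts and outcomes are adversarial. In particular, they may depend on the history and on the agent's action. Each specialist judges the learner on its own scope:
$$r_{t,i}(p,x)=\ell(p|_{A_i},x_{A_i})-\ell(q_{t,i},x_{A_i}),\qquad R_{T,i}=\sum_{t\le T:\,i\in M_t}r_{t,i}(p_t,x_t).$$

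For a fixed pool $M$ of $N$ specialists, the *overlap graph* $G$ joins two specialists if their scopes intersect. Every graph arises this way: take one predicate per edge and a private predicate for each isolated vertex. We write $\mathcal R_T$ for the minimax value of $\max_iR_{T,i}$ under the log loss, with $T\ge1$ known to the learner.

## 4 The LocalHedge Algorithm

LocalHedge keeps a budget $B_i$ of regret that it may still incur against each specialist. A *potential* is a continuous, concave, positively homogeneous function $\Phi:\mathbb R^M_{\ge0}\to\mathbb R_{\ge0}$. A budget vector is *safe* if
$$\langle\lambda,B\rangle\ge\Phi(\lambda)\quad\text{for all }\lambda\ge0.$$
Safe budgets are nonnegative. For weights $\lambda$ and distributions $\mu_i$ on $\mathcal X$, define
$$\mathrm{Gap}_\Phi=\Phi(\lambda)-\sum_x\Phi\big((\lambda_i\mu_i(x))_i\big).$$

**Definition 1 (Sufficient pair).** A potential $\Phi$ and a vector $c\ge0$ are *sufficient* if, for all positive $\lambda$ and full-support $(\mu_i)_{i\in M}$, some full-support $p$ satisfies
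$$\sum_i\lambda_i\,\mathrm{Div}(\mu_i|_{A_i},p|_{A_i})\le\mathrm{Gap}_\Phi+\langle\lambda,c\rangle.$$

> **Algorithm 1: LocalHedge**
>
> **Require:** a sufficient pair $(\Phi,c)$ and a safe budget $B$.
>
> For $t=1,2,\dots$:
> 1. Receive the forecasts $q_{t,i}$.
> 2. Predict a $p_t$ for which $B+c-r_t(p_t,x)$ is safe for every $x\in\mathcal X$.
> 3. Observe $x_t$ and set $B\leftarrow B+c-r_t(p_t,x_t)$.

### Properties

**Proposition 1.** *Step 2 is always feasible. Hence LocalHedge with initial budget $B$ guarantees $R_{T,i}\le B_i+c_iT$.*

Suppose every scope equals $V$, the loss is the log loss, $\Phi=\mathrm{Ent}$ and $c=0$. Then safety is Kraft's inequality $\sum_ie^{-B_i}\le1$. Started from $B_i=\ln(1/\nu_i)$ for a prior $\nu$, the algorithm is the Bayesian mixture.

To localise it, we give each predicate its own entropy:
$$\Phi(\lambda)=\gamma\sum_{v\in V}\mathrm{Ent}\big((\lambda_i)_{i:\,v\in A_i}\big).\tag{4}$$
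With this potential, knowledge injection is handled as follows. A new specialist starts with budget zero. For each $v$ in its scope, if it is the $k$-th specialist ever to use $v$, it receives $\gamma\ln k$, and every other active user of $v$ receives $\gamma\ln\frac k{k-1}$. A departing specialist is deleted. No knowledge of future arrivals is needed.

### Local Regret Bounds

**Theorem 1.** *Suppose all scopes have size at most $d$, and each predicate has been used by at most $\Delta$ specialists by time $T$. Let $T_i$ be the number of rounds up to $T$ in which $i$ is active. LocalHedge with potential (4) guarantees, for every $i$:*

*(a) under the Brier loss, with $\gamma=4d$ and $c=0$,*
$$R_{T,i}\le4d^2\ln\Delta;$$

*(b) under the log loss, with $\eta>0$, $\gamma=1+1/\eta$ and $c_i=d\eta/2$,*
$$R_{T,i}\le d\left(\left(1+\frac1\eta\right)\ln\Delta+\frac{\eta T_i}2\right).$$

For $\Delta\ge2$, tuning $\eta$ in (b) gives $d(\ln\Delta+\sqrt{2T\ln\Delta})$. Neither bound involves the total number of injected models.

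Part (a) yields a local form of the convergence theorem for Bayesian mixtures. Let $\mu_t$ be the true conditional law of $x_t$ given the history and action, under any policy. If $q_{t,i}=\mu_t|_{A_i}$ whenever $i$ is active, then taking expectations and using (1) gives
$$\mathbb E\sum_{t\le T:\,i\in M_t}\big\|\,\mu_t|_{A_i}-p_t|_{A_i}\big\|_2^2\le4d^2\ln\Delta .$$

### Minimax Regret under the Log Loss

The dependence on time in Theorem 1(b) is unusual for the log loss. Our next result shows that removing it forfeits all locality within a connected component.

**Theorem 2.** *Fix a pool $M$ and $B\in\mathbb R^M$. Under the log loss, some learner guarantees $R_{T,i}\le B_i$ for all $i$ and $T$ if and only if*
$$\sum_{i\in C}e^{-B_i}\le1\quad\text{for every connected component $C$ of $G$.}$$

Sufficiency is in essence the Chernov–Vovk bound applied to each component. The new part is necessity. For example, the chain $A_i=\{i,i+1\}$, $1\le i\le N$, has Brier regret at most $16\ln2$. Yet its log-loss regret over an unbounded horizon is exactly $\ln N$.

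Our main result determines how quickly this cost is incurred.

**Theorem 3.**

*(a) Let $M=\{1,\dots,n\}^D$. Suppose specialists at $\ell_1$-distance one overlap, and those at $\ell_\infty$-distance more than an integer $r$ do not. Then*
$$\mathcal R_T=\min\{\ln N,\tfrac D2\ln T\}+O_{D,r}(1).$$

*(b) If $G$ has maximum degree at most $g$ and excludes a fixed graph $F$ as a minor, then $\mathcal R_T=O_{g,F}(\min\{\ln N,T^{1/3}\})$. If $G$ is a complete binary tree, then $\mathcal R_T=\Omega(\min\{\ln N,T^{1/3}\})$.*

*(c) If $G$ has maximum degree at most $g$, then $\mathcal R_T=O_g(\min\{\ln N,\sqrt T\})$. For all $N\ge2$ and $T\ge1$, there is a pool with $g,d\le4$ and $\Delta=2$ for which $\mathcal R_T=\Omega(\min\{\ln N,\sqrt T\})$.*

Thus a large grid of arbitrary specialists has the same leading regret term as a smooth $D$-parameter family, although nothing ties the forecasts of neighbours together. Part (c) shows that the $\sqrt T$ rate in Theorem 1(b) is optimal.

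### Proof Sketch

Full proofs are in the Appendix. For the upper bounds, each predicate $v$ forms an average $\sigma_v$ of the distributions $\mu_i$ of nearby specialists. All predicates sample from their averages using shared randomness, and each reports its own coordinate. This glues the averages into one joint law, with a local error of order $\|\sigma_v-\sigma_{v'}\|_1$.

The potential supplies a gap of the order of the square of that distance. This covers the Brier loss completely. The log loss is linear in the gluing error, which leaves a charge in every round. Averaging over radius $L$ reduces the charge, at the price of a larger initial budget.

For the lower bounds, all predicates copy one bit, and the bits slowly reveal the identity of a hidden specialist. Suppose the two possible posteriors after each bit can be coupled so that they differ by at most one step in $G$. Then the learner gains nothing from treating different regions differently, and it must pay for all the information revealed. The three rates come from three such experiments.

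### LocalHedge in Practice

Step 2 is a convex feasibility problem, but it has $2^{|V|}$ variables. Our results concern what is statistically achievable. We give no efficient implementation and report no experiments.

## 5 Discussion and Conclusion

Whether injected knowledge dilutes unrelated knowledge depends on the loss. Under squared error it need not. Under the log loss the dilution is eventually complete along every chain of shared predicates, and its speed is governed by the overlap graph.

Our results have three limitations. First, locality helps only if no predicate is shared by everyone, so a single global reward must still be aggregated at the usual cost. Second, if predicates are logically related, the upper bounds remain valid, but LocalHedge may put mass on impossible assignments. Third, our lower bounds use forecasts under which a specialist's predicates are almost perfectly correlated. The rates for forecasts bounded away from zero remain open, as do guarantees for multi-step planning in the aggregated model.

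## Appendix: Theoretical Results

### A.1 Proof of Proposition 1

Drop the index $t$. For a full-support $p$ and a distribution $\omega$ on $M\times\mathcal X$, define
$$\Psi(p,\omega)=\sum_x\Big[\Phi(\omega(\cdot,x))+\big\langle\omega(\cdot,x),\,r(p,x)-B-c\big\rangle\Big].$$
This function is continuous, convex in $p$, concave in $\omega$, and bounded below.

If $\omega$ is strictly positive, write $\omega(i,x)=\lambda_i\mu_i(x)$ and take $p$ from Definition 1. By (1) and safety,
$$\Psi(p,\omega)\le\Phi(\lambda)-\mathrm{Gap}_\Phi+\sum_i\lambda_i\mathrm{Div}(\mu_i|_{A_i},p|_{A_i})-\langle\lambda,B+c\rangle\le0.$$
So the finite concave function $\inf_p\Psi(p,\cdot)$ is nonpositive on the interior of the simplex. By concavity it is nonpositive on the boundary too.

Both domains are convex and the simplex is compact, so Sion's (1958) minimax theorem gives $p_n$ with $\max_\omega\Psi(p_n,\omega)\le1/n$. Concentrating $\omega$ on one outcome $x$ shows that
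$$\Phi(\lambda)+\langle\lambda,r(p_n,x)-B-c\rangle\le1/n$$
for all $x$ and all probability vectors $\lambda$. In particular, each $r_i(p_n,x)$ is bounded above. Along a subsequence with $p_n\to p$, it therefore converges to the finite value $r_i(p,x)$. By homogeneity, $B+c-r(p,x)$ is safe for every $x$.

After $T$ rounds, the budget of $i$ equals $B_i+c_iT-R_{T,i}$ and is nonnegative. ∎

### A.2 Gluing Local Averages

Let $\psi(u)=u-1-\ln u$. This function is convex and nonnegative, and $\mathbb E_\mu\psi(\sigma/\mu)=KL(\mu\|\sigma)$ for full-support $\mu$ and $\sigma$.

**Lemma 1.** *Given full-support distributions $(\sigma_v)_{v\in V}$ on $\mathcal X$, there is a full-support $p$ with the following property. For every nonempty $A\subseteq V$ and full-support $\mu$,*
$$\tfrac12\big\|\,\mu|_A-p|_A\big\|_1\le\sum_{v\in A}\|\sigma_v-\mu\|_1,\tag{5}$$
$$KL(\mu|_A\,\|\,p|_A)\le\mathbb E_\mu\max_{v\in A}\psi(\sigma_v/\mu)+\|\sigma^+-\sigma^-\|_1,\tag{6}$$
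*where $\sigma^+$ and $\sigma^-$ are the pointwise maximum and minimum of $(\sigma_v)_{v\in A}$.*

*Proof.* Draw independent uniform pairs $(X_n,U_n)\in\mathcal X\times[0,1]$. Predicate $v$ selects the first $n$ with $U_n\le\sigma_v(X_n)$ and outputs coordinate $v$ of $X_n$. Let $p$ be the joint law of the outputs.

Put $Z=\sum_x\sigma^+(x)\ge1$, and consider the first $n$ with $U_n\le\sigma^+(X_n)$. With probability $\sigma^-(x)/Z$ it has $X_n=x$ and $U_n\le\sigma^-(x)$. In that case every $v\in A$ selects it. Hence $p|_A$ dominates the marginal of $\sigma^-/Z$. Taking $A=V$ shows that $p$ has full support.

Let $s=\frac12\sum_{v\in A}\|\sigma_v-\mu\|_1$. Then $Z\le1+s$ and $\sum_x\min(\mu(x),\sigma^-(x))\ge1-s$. Inequality (5) is trivial if $s>1$. Otherwise,
$$1-\tfrac12\big\|\,\mu|_A-p|_A\big\|_1\ge\sum_x\min\big(\mu(x),\sigma^-(x)/Z\big)\ge\frac{1-s}{1+s}\ge1-2s.$$

For (6), the log-sum inequality gives
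$$KL(\mu|_A\,\|\,p|_A)\le\mathbb E_\mu\ln\frac{\mu}{\sigma^-}+\ln Z\le\mathbb E_\mu\psi(\sigma^-/\mu)+\Big(1-\sum_x\sigma^-(x)\Big)+(Z-1).$$
The last two terms sum to $\|\sigma^+-\sigma^-\|_1$, and $\sigma^-(x)$ is one of the values $\sigma_v(x)$. ∎

### A.3 Proof of Theorem 1

**Part 1: Sufficiency.** Let $\sigma_v$ be the $\lambda$-weighted average of the $\mu_i$ with $v\in A_i$, or uniform if there are none. Write $K_{iv}=KL(\mu_i\|\sigma_v)$. By (3),
$$\mathrm{Gap}_\Phi=\gamma\sum_i\lambda_i\sum_{v\in A_i}K_{iv}.$$
Take $p$ from Lemma 1.

A vector with zero sum satisfies $\|u\|_2^2\le\frac12\|u\|_1^2$. So (5), Cauchy–Schwarz and Pinsker's inequality give
$$\big\|\,\mu_i|_{A_i}-p|_{A_i}\big\|_2^2\le2d\sum_{v\in A_i}\|\sigma_v-\mu_i\|_1^2\le4d\sum_{v\in A_i}K_{iv}.$$
This is sufficiency for (a).

For (b), bound the maximum in (6) by a sum and use $\sigma^+-\sigma^-\le\sum_{v\in A_i}|\sigma_v-\mu_i|$. Then
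$$KL(\mu_i|_{A_i}\|\,p|_{A_i})\le\sum_{v\in A_i}\Big(K_{iv}+\sqrt{2K_{iv}}\Big)\le\Big(1+\frac1\eta\Big)\sum_{v\in A_i}K_{iv}+\frac{d\eta}2.$$

**Part 2: Arrivals and departures.** Deleting $j$ preserves safety, as is seen by setting $\lambda_j=0$. Now suppose $j$ arrives as the $k$-th user of $v$, and let $u$ list the weights of the other active users. If $k=1$, the entropy at $v$ is zero. Otherwise (2) gives
$$\mathrm{Ent}(u,\lambda_j)=\mathrm{Ent}(u)+\mathrm{Ent}(|u|,\lambda_j)\le\mathrm{Ent}(u)+|u|\ln\tfrac k{k-1}+\lambda_j\ln k.$$
So the stated grants preserve safety. The grants to one specialist on account of one predicate telescope to at most $\gamma\ln\Delta$. Budgets stay nonnegative, so $R_{T,i}\le\gamma d\ln\Delta+c_iT_i$. ∎

### A.4 Slow Experiments

For $S\subseteq M$, let $\Gamma(S)$ consist of $S$ and its neighbours in $G$. An *experiment* consists of a random specialist $J$, finitely valued signals $Z_t$, and bits $Y_t$. Put $\mathcal F_t=(Z_{1:t},Y_{<t})$, and let $\lambda^y$ be the law of $J$ given $\mathcal F_t$ and $Y_t=y$. The experiment is *slow* if, whenever both values of $Y_t$ are possible given $\mathcal F_t$,
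$$\lambda^1(S)\le\lambda^0(\Gamma(S))\quad\text{for all }S\subseteq M.\tag{7}$$
Condition (7) holds if $\lambda^0$ and $\lambda^1$ have a coupling supported on equal or adjacent pairs. Experiments shorter than $T$ can be padded with constant bits.

**Lemma 2.** *If a learner guarantees $R_{T,i}\le B_i$ for all $i$ under the log loss, then every slow experiment satisfies*
$$\mathbb E B_J\ge\sum_{t\le T}\mathbb I(J;Y_t\mid\mathcal F_t).$$

*Proof.* Let every coordinate of $x_t$ equal $Y_t$. Specialist $i$ forecasts the law of $(x_t)_{A_i}$ given $\mathcal F_t$ and $J=i$, choosing arbitrarily if this is undefined. To obtain full support, it mixes in the uniform distribution with weight $\delta$. The expected loss of specialist $J$ in round $t$ is then at most $\mathbb H(Y_t\mid\mathcal F_t,J)-\ln(1-\delta)$.

Condition on $\mathcal F_t$, which determines $p_t$, and suppose both values of $Y_t$ are possible. Let $S_y(x)$ be the set of specialists on whose scope $x$ is identically $y$. Overlapping scopes share a coordinate, so $S_0(x)$ is disjoint from $\Gamma(S_1(x))$. By (7),
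$$\lambda^0(S_0(x))+\lambda^1(S_1(x))\le1\quad\text{for every }x\in\mathcal X.$$
Averaging over $x\sim p_t$ gives $u^0+u^1\le1$, where $u^y=\sum_i\lambda^y_i\,p_t(x_{A_i}\equiv y)$.

By Jensen's inequality, the learner's conditional expected loss on $A_J$ is at least $-\sum_y\Pr(Y_t=y\mid\mathcal F_t)\ln u^y$. By Gibbs' inequality, this is at least the conditional entropy of $Y_t$. That conclusion is trivial if only one value of $Y_t$ is possible. Therefore
$$\mathbb E R_{T,J}\ge\sum_t\mathbb I(J;Y_t\mid\mathcal F_t)+T\ln(1-\delta).$$
Let $\delta\to0$. ∎

**Lemma 3.** *Suppose $f:\{0,1\}^T\to M$ maps strings differing in one bit to equal or adjacent specialists. For $B$ as in Lemma 2 and uniform $Y$, we have $\mathbb E B_{f(Y)}\ge\mathbb H(f(Y))$.*

*Proof.* Take $J=f(Y)$ and no signals. Using the same future bits couples $\lambda^0$ and $\lambda^1$ as required. By the chain rule, the information terms sum to $\mathbb H(J)$. ∎

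We also need an elementary bound. Suppose a bit $Y$ takes each value with probability at least $a$, and $X$ has conditional laws $P^0,P^1$ and marginal law $\bar P$. Since $KL(P\|Q)\ge\|\sqrt P-\sqrt Q\|_2^2$,
$$\mathbb I(X;Y)\ge a\sum_y\big\|\sqrt{P^y}-\sqrt{\bar P}\big\|_2^2\ge a\Big(1-\sum_x\sqrt{P^0(x)P^1(x)}\Big).\tag{8}$$

### A.5 Proof of Theorem 2

**Sufficiency.** Take $\Phi(\lambda)=\sum_C\mathrm{Ent}((\lambda_i)_{i\in C})$ and $c=0$. Let $\mu_C$ be the $\lambda$-weighted average of the $\mu_i$ in $C$, and set $\sigma_v=\mu_C$ for the predicates used in $C$. For $i\in C$, the right side of (6) is $KL(\mu_i\|\mu_C)$. So the pair is sufficient by (3). The budget $B$ is safe by (2), and Proposition 1 applies.

**Necessity.** Let $C=\{1,\dots,n\}$ be a component, and let $\lambda$ be the distribution on $C$ proportional to $e^{-B_i}$. For $1\le i<n$, let $a_i$ be the standard normal quantile of $\lambda_1+\dots+\lambda_i$. Put
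$$k_0=-n,\qquad k_i=\lfloor T/2+a_i\sqrt T/2\rfloor,\qquad k_n=T.$$
For large $T$, consecutive $k_i$ differ by more than $n$. Since $C$ has diameter less than $n$, there is a walk $w(0),\dots,w(T)$ in $C$, with pauses allowed, that equals $i$ on $[k_{i-1}+n,k_i]$ for each $i$.

Apply Lemma 3 to $f(y)=w(\sum_ty_t)$. By the central limit theorem, the law of $f(Y)$ tends to $\lambda$ as $T\to\infty$. Therefore
$$0\le\sum_i\lambda_iB_i-\mathrm{Ent}(\lambda)=-\ln\sum_{i\in C}e^{-B_i}.\qquad∎$$

### A.6 Proof of Theorem 3: Upper Bounds

Theorem 2 gives $\mathcal R_T\le\ln N$. The remaining bounds follow from one lemma.

**Lemma 4.** *Measure distance in any graph on $M$ that contains $G$. Let $\mathcal U$ be a partition of $M$, let $L\ge1$ be an integer, and put $U^+=\{i:\mathrm{dist}(i,U)\le L\}$ for $U\in\mathcal U$. Suppose that:*

- *each specialist lies in at most $m$ of the sets $U^+$;*
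- *each $U^+$ has at most $K$ elements and meets at most $\kappa$ parts.*

*Then, with $\epsilon=2\sqrt m/L$,*
$$\mathcal R_T\le(1+\epsilon)^2\ln K+12\,\epsilon(1+\epsilon)\sqrt{T\ln\kappa}.$$

*Proof.* **Part 1: Smooth weights.** Put $f_i(U)=\max\{0,L-\mathrm{dist}(i,U)\}$ and $u_i=f_i/\|f_i\|_2$. Note that $\|f_i\|_2\ge L$.

Let $j$ be equal or adjacent to $i$. Both $f_i(U)$ and $f_j(U)$ vanish unless $i\in U^+$, and they differ by at most one. Hence $\|f_i-f_j\|_2\le\sqrt m$, and
$$|u_j(U)-u_i(U)|\le\delta_i(U):=\frac{\mathbb 1[i\in U^+]+\sqrt m\,u_i(U)}L,\qquad\|\delta_i\|_2\le\epsilon.$$
Set $b_i=(u_i+\delta_i)^2$, coordinatewise. Then $b_i(U)>0$ exactly when $i\in U^+$, and $\sum_Ub_i(U)\le(1+\epsilon)^2$. For $j,j'$ equal or adjacent to $i$,
$$u_j^2\le b_i,\qquad|u_j^2-u_{j'}^2|\le4\delta_i\sqrt{b_i}.\tag{9}$$

**Part 2: The potential.** For parts $U,W$, let $w_{UW}=\sum_{i\in W}b_i(U)\lambda_i$. This vanishes unless $\mathrm{dist}(U,W)\le L$, so each row and column of $w$ has at most $\kappa$ nonzero entries. For $\eta>0$, take $\Phi=\Phi_1+\Phi_2/\eta$, where
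$$\Phi_1=\sum_U\mathrm{Ent}\big((b_i(U)\lambda_i)_i\big),\qquad\Phi_2=\sum_U\mathrm{Ent}\big((w_{UW})_W\big)+\sum_W\mathrm{Ent}\big((w_{UW})_U\big).$$
By (2), the constant budget $(1+\epsilon)^2(\ln K+\frac2\eta\ln\kappa)$ is safe.

Fix positive $\lambda$ and full-support $\mu_i$. When $w_{UW}>0$, let $\mu_{UW}$ be the average of $(\mu_i)_{i\in W}$ with weights $b_i(U)\lambda_i$. Let $\mu_{U\bullet}$ and $\mu_{\bullet W}$ be the $w$-weighted row and column averages of the $\mu_{UW}$. By (3),
$$\mathrm{Gap}_{\Phi_1}=\sum_{i,U}\lambda_ib_i(U)\,KL(\mu_i\|\mu_{U\bullet}).$$
By (3), Pinsker's inequality and the triangle inequality,
$$\mathrm{Gap}_{\Phi_2}=\sum_{U,W}w_{UW}\big[KL(\mu_{UW}\|\mu_{U\bullet})+KL(\mu_{UW}\|\mu_{\bullet W})\big]\ge\frac14\sum_{U,W}w_{UW}\|\mu_{U\bullet}-\mu_{\bullet W}\|_1^2.$$

**Part 3: Sufficiency.** For each predicate $v$, choose a specialist $j(v)$ that uses it. Apply Lemma 1 to
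$$\sigma_v=\sum_Uu_{j(v)}(U)^2\,\mu_{U\bullet}.$$
Fix $i$, and let $W$ be its part. For $v\in A_i$, the specialist $j(v)$ is equal or adjacent to $i$.

By (9) and the convexity and nonnegativity of $\psi$, the first term of (6) is at most $\sum_Ub_i(U)KL(\mu_i\|\mu_{U\bullet})$.

For the second term, the coefficients defining each $\sigma_v$ sum to one, so
$$\sigma_v-\sigma_{v'}=\sum_U\big(u_{j(v)}(U)^2-u_{j(v')}(U)^2\big)(\mu_{U\bullet}-\mu_{\bullet W}).$$
Applying (9) pointwise and then the AM–GM inequality,
$$\|\sigma^+-\sigma^-\|_1\le\sum_U4\delta_i(U)\sqrt{b_i(U)}\,\|\mu_{U\bullet}-\mu_{\bullet W}\|_1\le\frac1{4\eta}\sum_Ub_i(U)\|\mu_{U\bullet}-\mu_{\bullet W}\|_1^2+16\eta\epsilon^2.$$
Multiplying by $\lambda_i$ and summing shows that $\Phi$ and $c_i=16\eta\epsilon^2$ are sufficient. Proposition 1 gives
$$\mathcal R_T\le(1+\epsilon)^2\Big(\ln K+\frac2\eta\ln\kappa\Big)+16\eta\epsilon^2T.$$
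Take the infimum over $\eta$ and use $8\sqrt2<12$. ∎

**Grids.** Join all pairs at $\ell_\infty$-distance at most $r$. Take $L=\lceil\sqrt T\rceil$ and partition $M$ by a tiling with cubes of side $rL$. Then $m,\kappa\le3^D$ and $K\le(3rL)^D$, so $\epsilon=O(1/L)$. Lemma 4 gives $\frac D2\ln T+O_{D,r}(1)$.

**Excluded minors.** We use Theorem 3(a) of Distel (2023). It states that for each $F$ there is a constant $a$ with the following property. For every $s>0$, the vertices of any $F$-minor-free graph $G$ are covered by three families of sets, such that:

- any two vertices of one set are within distance $as$ in $G$;
- distinct sets of one family are at distance greater than $s$.

Take $L=\lceil T^{1/3}\rceil$ and $s=2L$, and shrink the sets to form a partition. Lemma 4 applies with $m=3$ and $\kappa=K=(g+1)^{(2a+1)L}$. It gives $O(L+\sqrt{T/L})=O(T^{1/3})$.

**Bounded degree.** Take singleton parts, $L=1$ and $m=K=\kappa=g+1$. This gives $O_g(\sqrt T)$. ∎

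### A.7 Proof of Theorem 3: Lower Bounds

**Part 1: Grids.** Lemma 2 gives $\mathcal R_T\ge0$, so we may assume $T\ge D$. Take $D$ disjoint blocks of $k=\lfloor T/D\rfloor$ bits. Map each block sum into $\{1,\dots,n\}$ by the periodic sequence $1,2,\dots,n,n,\dots,2,1$, which has period $2n$. The resulting map $f$ into $M$ satisfies the hypothesis of Lemma 3.

A block sum is unimodal, with atoms of size at most $k^{-1/2}$. Consider a residue class modulo $2n$, and set aside its member nearest the mode on each side. Every other member has probability at most the average over the $2n$ points running from it towards the mode, and these windows are disjoint. So the class has probability at most $1/(2n)+2k^{-1/2}$.

The coordinates of $f(Y)$ are therefore independent, with atoms of size at most $1/n+4k^{-1/2}$. Hence
$$\mathcal R_T\ge\mathbb H(f(Y))\ge D\ln\min\{n,\sqrt k\}-D\ln5.$$

**Part 2: Binary trees.** The case $N=1$ is trivial. Otherwise let $n\ge1$ be the smaller of the depth and $\lfloor T^{1/3}\rfloor$. Identify vertices with binary strings. Draw $z\in\{0,1\}^n$ and $h\in\{0,\dots,n\}$ independently and uniformly, and put $J=z_{1:h}$.

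The experiment has $n$ phases of $n^2$ rounds. In phase $k$, the signal is $z_{<k}$. The bits are independent noisy copies of $z_k$, with
$$\frac{\Pr(Y_t=z_k\mid z)}{\Pr(Y_t\ne z_k\mid z)}=\sqrt{1+1/n}.$$

*Slowness.* Let $\pi^y=\Pr(z_k=1\mid\mathcal F_t,Y_t=y)$. The ratios $\pi^1/\pi^0$ and $(1-\pi^0)/(1-\pi^1)$ are both at least one, and their product is $1+1/n$. So $\delta=\pi^1-\pi^0$ satisfies
$$0\le n\delta\le\min\{\pi^1,1-\pi^1\}.$$
Condition also on $z_{>k}$, whose law does not depend on $y$. Consider the path from $z_{<k}1z_{>k}$ through $z_{<k}$ to $z_{<k}0z_{>k}$. The difference $\lambda^1-\lambda^0$ equals $\delta/(n+1)$ on the $n-k+1$ vertices before $z_{<k}$, equals $-\delta/(n+1)$ on those after it, and vanishes elsewhere.

So $\lambda^1$ is turned into $\lambda^0$ by moving mass at most $n\delta/(n+1)$ forwards across each edge of the path. Every vertex of the path has at least this much $\lambda^1$-mass, so no mass needs to move twice. This gives the coupling required for (7).

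*Information.* The vertex $J$ reveals $z_k$ if $h\ge k$, and is otherwise independent of phase $k$. So the phase contributes $\Pr(h\ge k)$ times the mutual information between $z_k$ and its $n^2$ noisy copies. For these copies, the last sum in (8) equals
$$\Big[\cosh\big(\tfrac14\ln(1+1/n)\big)\Big]^{-n^2}\le\Big(1+\frac1{128n^2}\Big)^{-n^2}\le\frac{128}{129}.$$
The mutual information is thus at least $1/258$. Since $\sum_k\Pr(h\ge k)=n/2$, Lemma 2 gives $\mathcal R_T\ge n/516$.

**Part 3: Degree four.** There is an $\alpha>0$ such that, for every even $n\ge4$, some cubic graph on $\{1,\dots,n\}$ has the following property (Bollobás 1988): each vertex set $Q$ has at least $\alpha\min\{|Q|,n-|Q|\}$ neighbours outside $Q$.

Let $M=\{\pm1\}^n\times\{1,\dots,n\}$. Place this cubic graph on each fibre $\{z\}\times\{1,\dots,n\}$. Also join $(z,l)$ to $(z',l)$ when $z'$ is $z$ with coordinate $l$ flipped. The result is a 4-regular replacement product (Reingold, Vadhan and Wigderson 2002). We realise it as an overlap graph with one predicate per edge.

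Fix $\tau\in(0,1/3]$ so small that
$$4\tau e^{4\tau}(1+1/\alpha)+(e^{4\tau}-1)/\alpha\le1,\tag{10}$$
and let $\beta=\tau/n$. For $\theta\in\mathbb R^n$, let $P_\theta(z)=\prod_le^{\theta_lz_l}/(2\cosh\theta_l)$.

Draw $J=(z,l)$ uniformly. Given $J$, draw $X_1,\dots,X_{n^2}$ independently from $P_{\beta z}$. The signal $Z_t=X_{t,1}X_t$ reveals $X_t$ up to sign, and the bit $Y_t=\mathbb 1[X_{t,1}=1]$ reveals the sign. The posterior process is a discrete form of stochastic localisation (Eldan 2013).

With $\theta=\beta\sum_{t'<t}X_{t'}$, define
$$P^s=P_{\theta+(2s-1)\beta Z_t},\qquad s\in[0,1],$$
and write $\mathbb E^s$ for its expectation. Bayes' rule gives $\lambda^y(z,l)=P^y(z)/n$. The parameters of $P^s$ and $P^0$ differ by at most $2\tau$ in $\ell_1$ norm, so $P^s/P^0\in[e^{-4\tau},e^{4\tau}]$.

*Slowness.* Fix $S\subseteq M$, with fibres $S_z$, and let $\partial S=\Gamma(S)\setminus S$. Define
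$$f(z)=\mathbb 1[|S_z|>n/2],\qquad a(z)=\min\{|S_z|,n-|S_z|\},\qquad b(z)=|(\partial S)_z|.$$
Expansion gives $a\le b/\alpha$. Also $|S_z|/n$ differs from $f(z)$ by exactly $a(z)/n$. Hence
$$\lambda^1(S)-\lambda^0(S)\le\mathbb E^1f-\mathbb E^0f+\frac{e^{4\tau}-1}{\alpha n}\,\mathbb E^0b.\tag{11}$$

Call an edge $\{z,z'\}$ of the cube *pivotal* if $f(z)\ne f(z')$. Under a product law $P$, a pivotal edge in direction $l$ contributes $\pm2P(z)P(z')/(P(z)+P(z'))$ to $\mathrm{Cov}(f,z_l)$, and other edges contribute nothing. Therefore
$$\Big|\frac{d}{ds}\mathbb E^sf\Big|\le2\beta\sum_l|\mathrm{Cov}^s(f,z_l)|\le4\beta\sum_{\text{pivotal }\{z,z'\}}\min\{P^s(z),P^s(z')\}.$$

Take a pivotal edge in direction $l$, with $f(z)=1$ and $f(z')=0$. At least one of the following holds:

- $(z,l)\notin S$, and this vertex is counted by $a(z)$;
- $(z',l)\in S$, and this vertex is counted by $a(z')$;
- $(z',l)\in\partial S$, and this vertex is counted by $b(z')$.

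Distinct edges yield distinct vertices. So the last sum is at most $\mathbb E^s(a+b)\le e^{4\tau}(1+1/\alpha)\mathbb E^0b$. Integrating over $s$ and using (10) and (11),
$$\lambda^1(S)-\lambda^0(S)\le\mathbb E^0b/n=\lambda^0(\partial S),$$
which is (7).

*Information.* Given $\mathcal F_t$, the odds of $Y_t$ lie in $[e^{-2\tau},e^{2\tau}]\subseteq[\frac12,2]$. So each value has probability at least $1/3$. Put $u=\beta^2\sum_l\cosh^{-2}\theta_l\le1$. The identity $\cosh(\theta_l+\beta)\cosh(\theta_l-\beta)=\cosh^2\theta_l+\sinh^2\beta$ gives
$$\sum_z\sqrt{P^0(z)P^1(z)}=\prod_l\Big(1+\frac{\sinh^2\beta}{\cosh^2\theta_l}\Big)^{-1/2}\le(1+u)^{-1/2}\le1-\frac u4.$$
For $t\le n^2$,
$$\mathbb E\theta_l^2\le\beta^2(t+t^2\tanh^2\beta)\le\tau^2+\tau^4\le\tfrac12.$$
Since $\cosh^{-2}\theta_l\ge1-\theta_l^2$, it follows that $\mathbb Eu\ge\tau^2/(2n)$. By (8), each of the $n^2$ rounds contributes information at least $\tau^2/(24n)$. Lemma 2 gives $\mathcal R_T\ge\tau^2n/24$ whenever $T\ge n^2$.

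Finally, given $N$ and $T$, choose the largest even $n\ge4$ with $n2^n\le N$ and $n^2\le T$, and add isolated specialists to reach $N$. Then $n=\Omega(\min\{\ln N,\sqrt T\})$. If no such $n$ exists, this minimum is bounded by an absolute constant. In that case a pool with one overlapping pair suffices, since Lemma 3 gives $\mathcal R_T\ge\ln2$. ∎
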